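# Factoring the Nonproperness Set of Likelihood Equations for Singular Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonproperness set of a system of likelihood equations consists of the data at which a solution escapes to infinity. For the model of singular symmetric $3\times3$ matrices, its defining polynomial has one nonlinear factor, and that factor is the determinant of the data. We ask what takes its place for $n\times n$ matrices, and whether it matters for real root classification. For every $n$, we prove that the polynomial is an explicit product of block sums of the data and one irreducible polynomial $H_n$. We give a closed formula for $\deg H_n$, whose first values are $3,30,855,11515$. The determinant of the data is a factor only for $n=3$. Although the hypersurface $H_n=0$ cuts through the positive data, crossing it at a general point changes neither the number of real solutions nor the number of positive solutions.

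**Keywords:** Nonproperness; Likelihood equation; Real root classification; Determinantal variety; Hyperplane arrangement

## 1. Introduction

**Background.** Fix $n\ge3$. Arrange probabilities $p_{ij}$ and data $u_{ij}$, $1\le i\le j\le n$, in symmetric matrices $P$ and $U$ with diagonal entries $2p_{ii}$ and $2u_{ii}$. The Lagrange likelihood equations $\boldsymbol f$ of the model $\det P=0$ are
$$U=P*(\lambda_1J+2\lambda_2\operatorname{adj}P),\qquad \det P=0,\qquad \sum_{i\le j}p_{ij}=1,\tag{1.1}$$
where $*$ is the entrywise product and $J$ is the all-ones matrix. A real solution is *positive* if all $p_{ij}>0$.

To classify the data by the numbers of real and positive solutions, one removes two varieties from the data space (Lazard and Rouillier, 2007). One is the discriminant locus, where solutions collide. The other is the *nonproperness set* $\mathcal V(\boldsymbol f)_\infty$, which consists of the limits of data along which some solution is unbounded. Tang, Xia and Zhao (2026) compute its defining polynomial by interpolating the factors separately. Their running example is the case $n=3$ of (1.1).

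For $I,K\subseteq[n]=\{1,\dots,n\}$, write $U_{I,K}=\sum_{i\in I,k\in K}U_{ik}$ for a *block sum*.

**Example 1.1.** For $n=3$, the polynomial displayed in Tang et al. (2026, Example 1.1), first computed by Rodriguez and Tang (2017), is a constant multiple of
$$w_3=\det U\cdot U_{[3],[3]}\cdot\prod_{i}U_{\{i\},[3]}\cdot\prod_{|I|=2}U_{I,I}.$$
Thus the model lies inside its own nonproperness set. Tang et al. close their paper by proposing to discard the factors without positive zeros. Here only $\det U$ would be kept.

**Challenge.** Elimination and interpolation treat one model at a time, and we know of no description of the nonproperness set of (1.1) for any $n\ge4$. Example 1.1 suggests that $\det U$ is always a factor, and that the nonlinear factor separates data with different root counts. Both guesses are wrong. Moreover, the true nonlinear factor is far too large for interpolation: for $n=5$ it has degree $855$ in $15$ variables.

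**Problem Statement.**

*Input:* an integer $n\ge3$.

*Output:* the irreducible factors of the polynomial $w_n$ defining $\mathcal V(\boldsymbol f)_\infty$, their degrees, and their effect on the root counts for positive data.

**Contribution.**

(a) We factor $w_n$ completely. It is a product of explicit block sums and one irreducible polynomial $H_n$, whose zero set we parametrize (Theorem 2.1).

(b) We find $\deg H_n$ in closed form (Theorem 2.2 and Table 1). It is asymptotic to $n\log n$ times the ML-degree (Corollary 2.4).

(c) We prove that $H_n$ has positive zeros and is nevertheless redundant for real root classification (Theorem 2.3). For positive data, the discriminant locus accounts for every change in the generic root counts.

| $n$ | ML-degree | Linear factors | $\deg H_n$ | $\deg w_n$ |
|---|---|---|---|---|
| 3 | 6 | 7 | 3 | 10 |
| 4 | 37 | 30 | 30 | 60 |
| 5 | 270 | 136 | 855 | 991 |
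| 6 | 2341 | 553 | 11515 | 12068 |

*Table 1: The nonproperness polynomial of (1.1).*

The closest earlier work is the following.

- Sattelberger and van der Veer (2023) show that critical points leave a smooth very affine variety along hyperplanes attached to boundary divisors. For schön varieties they detect these hyperplanes by Euler characteristics. We use that idea and the kernel bundle of Huh (2013). Our model is singular, and we must also follow $\lambda_2$.
- The hypersurface $H_n=0$ is the data singular locus of Horobeţ and Rodriguez (2017). They bound this locus by two inclusions and compute small examples.
- We use the kernel formulation of Hauenstein, Rodriguez and Sturmfels (2014), who computed the ML-degrees in Table 1, and the duality of Draisma and Rodriguez (2014). Rodriguez and Wang (2017) obtain ML-degrees of rank-two matrices from Euler characteristics. We derive the ML-degree of (1.1) because the proof needs it, and we do not count it as a contribution.
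- Friedman (2026, Proposition 3.1) proves for $\mathrm{Gr}(2,4)$ that the discriminant governs the positive root count, by checking that certain hyperplanes miss the simplex. In our case the extra hypersurface does meet the simplex.

**Structure of the Paper.** Section 2.1 states the results, and Sections 2.2–2.5 prove them. Section 3 works out $n=3$ and $n=4$. Section 4 is a discussion.

## 2. Theorem

### 2.1. Factors, Degrees and Root Counts

Let $\mathbb S$ be the space of complex symmetric $n\times n$ matrices. Define
$$\mathcal H=\overline{\{\,Q*(J-xx^T)\;:\;Q\in\mathbb S,\ \operatorname{rank}Q\le n-2,\ x\in\ker Q\,\}}.$$

**Theorem 2.1.** *The variety $\mathcal H$ is a hypersurface defined by an absolutely irreducible polynomial $H_n\in\mathbb Q[\boldsymbol u]$. The ideal of $\mathcal V(\boldsymbol f)_\infty$ is generated by*
$$w_n=H_n\cdot U_{[n],[n]}\cdot\prod_{i=1}^nU_{\{i\},[n]}\cdot\prod_{\{I,K\}}U_{I,K}.$$
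*The last product is over the unordered pairs of subsets of $[n]$ with $2\le|I|,|K|\le n-1$ that are disjoint or nested, including $I=K$.*

Let $F_k=1,1,3,13,75,\dots$ ($k\geq 0$) be the ordered Bell numbers, so that $\sum F_kt^k/k!=1/(2-e^t)$. Put $G_0=1$ and $G_c=2F_c$ for $c\ge1$. With $S$ denoting the Stirling numbers of the second kind, put
$$\beta_{a,b}=\sum_{k\ge0}(k!)^2S(a-1,k)S(b-1,k),\qquad \mathsf A_n=\sum_{k=1}^n\binom{n+1}{k}F_{k-1}F_{n-k},$$
$$\mathsf B_n=\sum_{\substack{a,b\ge2,\ c\ge0\\a+b+c=n+1}}\frac{(n+1)!}{a!\,b!\,c!}\,(\min(a,b)-1)\,\beta_{a,b}\,G_c .$$
Finally, let $e_4=2$, and let $e_n=1$ for $n\ne4$.

**Theorem 2.2.** *At a general point of $\mathcal H$, exactly $e_n$ solutions escape, and*
$$\deg H_n=\frac{(n-1)(F_n-1)+2n-\mathsf A_n+\mathsf B_n}{2e_n}.$$
*The polynomial $\det U$ divides $w_n$ if and only if $n=3$.*

**Theorem 2.3.** *The positive matrices in $\mathcal H$ are Zariski dense in $\mathcal H$. There is a dense Zariski open set $\mathcal H^\circ\subset\mathcal H$ such that every real $U^*\in\mathcal H^\circ$ has the following properties.*

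1. *The numbers of real solutions and of positive solutions are constant on the real data near $U^*$ and outside $\mathcal H$.*
2. *If $n\ne4$, the escaping solution is real. Its matrix $P$ stays bounded, $\lambda_2$ has a simple pole, and exactly one nonzero eigenvalue of $P$ changes sign across $\mathcal H$.*

*Consequently, away from $\mathcal H$, both numbers are constant on each connected component of the set of positive data outside the discriminant locus.*

**Corollary 2.4.** *As $n\to\infty$, $\deg H_n$ is asymptotic to $n\log n$ times the ML-degree.*

### 2.2. Proof of Theorem 2.1

We first turn (1.1) into a problem on a hyperplane arrangement. Lemmas 2.5 and 2.6 compactify the solution set, Lemma 2.7 locates the poles of $\lambda_2$, and Lemma 2.8 describes $\mathcal H$ locally.

Summing the entries of the first equation in (1.1) gives $\lambda_1=\frac12U_{[n],[n]}$. If $\lambda_1\neq0$, put $Q=\lambda_1P$ and $L=-2\lambda_2\operatorname{adj}(P)/\lambda_1$. Then $L=xx^T$ for a vector $x$, unique up to sign, and
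$$U=\Psi(Q,L):=Q*(J-L),\qquad Qx=0 .$$
These equations imply $U\mathbf 1=Q\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

On $M=\{x\in\mathbb C^n: x_ix_j\ne1\text{ for all }i\le j\}$, define
$$Q(x,U)=\Big(\frac{U_{ij}}{1-x_ix_j}\Big),\qquad \omega_U=\frac12\sum_{i,j}U_{ij}\,d\log(1-x_ix_j).$$
The form $\omega_U$ vanishes at $x$ exactly when $Q(x,U)x=0$. At a zero $x\ne0$, define $\kappa$ by $\operatorname{adj}Q=\kappa\,xx^T$. If $\lambda_1\kappa\ne0$, the pair $\pm x$ gives the solution
$$P=Q(x,U)/\lambda_1,\qquad \lambda_2=-\lambda_1^n/(2\kappa).\tag{2.1}$$
The variety $\mathcal V(\boldsymbol f)$ is irreducible, since $U$ is a function of $(P,\lambda_1,\lambda_2)$. The solutions (2.1) fill a dense open subset of it.

Substitute $x_i=(z_0-z_i)/(z_0+z_i)$. Then
$$1-x_ix_j=\frac{2z_0(z_i+z_j)}{(z_0+z_i)(z_0+z_j)},\tag{2.2}$$
so $M$ is the complement in $\mathbb P^n$ of the hyperplanes $z_i+z_j=0$, $0\le i\le j\le n$. Add to $U$ a row and a column indexed by $0$, to obtain a symmetric matrix $\hat U$ with zero row sums. By (2.2),
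$$\omega_U=\frac12\sum_{i,j=0}^n\hat U_{ij}\,d\log(z_i+z_j).$$

An intersection of hyperplanes is a *dense edge* if the hyperplanes through it form an irreducible arrangement. Every intersection is given by a set of vanishing coordinates and disjoint blocks of equal or opposite coordinates. So the dense edges are of two types, with $I,K\subset\{0,\dots,n\}$:

- $A(I)=\{z_i=0\text{ for }i\in I\}$, where $I$ is nonempty and proper.
- $B(I,K)=\{z_i=-z_k\text{ for }i\in I,k\in K\}$, where $I,K$ are disjoint and either $|I|=|K|=1$ or $|I|,|K|\ge2$.

Let $\bar M$ be the wonderful model obtained by blowing up the dense edges (De Concini and Procesi, 1995). We use three of its properties.

- Its boundary is a simple normal crossing divisor with one component $E_X$ for each dense edge $X$.
- The part $E_X^\circ$ lying on no other component is the product of the projective complements of the restricted and localized arrangements at $X$.
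- It has charts whose coordinates are ratios of the forms $z_i+z_j$. Hence the logarithmic differentials of these ratios generate $\Omega^1_{\bar M}(\log)$.

The residue $\ell_X$ of $\omega_U$ along $E_X$ is
$$\ell_{A(I)}=\tfrac12\hat U_{I,I}=-\tfrac12\hat U_{I,I^c},\qquad \ell_{B(I,K)}=\hat U_{I,K}.$$
If $0\in K$, then $\hat U_{I,K}=-U_{I,[n]\setminus K}$. Thus no residue vanishes at a positive $U$. Whenever no residue vanishes, the zero set of $\omega_U$ in $\bar M$ is compact and lies in the affine variety $M$, so it is finite.

**Lemma 2.5.** *The forms $\omega_U$, $U\in\mathbb S$, generate $\Omega^1_{\bar M}(\log)$ at every point except $x=0$.*

*Proof.* Put $\alpha_{ij}=d\log(1-x_ix_j)$ and $\theta_i=dx_i/(1-x_i^2)=-\frac12d\log(z_i/z_0)$. By (2.2), these forms together generate. It remains to express each $\theta_i$ through the $\alpha$'s.

Each $x_i$ is a morphism $\bar M\to\mathbb P^1$, since $A(\{0,i\})$ is blown up. Where $x_i\ne0$, we use $\theta_i=-\alpha_{ii}/(2x_i)$, which is also valid at $x_i=\infty$. Where $x_i=0$, choose $j$ with $x_j\ne0$ and use
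$$(1-x_i^2)\theta_i=(x_i-x_j^{-1})\alpha_{ij}+\tfrac12x_i(x_j^{-2}-1)\alpha_{jj}.\qquad\square$$

By Lemma 2.5, the pairs $(x,U)$ with $\omega_U(x)=0$ form a vector bundle of rank $\binom n2$ over $\bar M\setminus\{0\}$. It extends over the blow-up of $x=0$, by the equation $Q(s\xi,U)\xi=0$ in a chart $x=s\xi$. Let $Y$ be the total space of the extension. It is smooth and irreducible, and the projection $\pi:Y\to\mathbb S$ is proper. Let $Y_X$ be the divisor over $E_X$, and let $Y_0$ be the divisor over the exceptional divisor. Since $Y_0=\{([\xi],U):U\xi=0\}$, it maps birationally onto $\{\det U=0\}$.

**Lemma 2.6.** *The map $\pi$ has degree $F_n-1$, so the ML-degree is $(F_n-1)/2$. The divisor $Y_X$ maps onto the hyperplane $\ell_X=0$ with degree*
$$m_{A(I)}=F_{|I|-1}F_{n-|I|},\qquad m_{B(I,K)}=\beta_{|I|,|K|}\,G_{n+1-|I|-|K|}.$$

*Proof.* For general $U$, the zeros of $\omega_U$ lie in $M$. The zero $x=0$ is simple because $\det U\ne0$, and the others are simple by generic smoothness. Their number is the top Chern number of $\Omega^1_{\bar M}(\log)$, which is $|\chi(M)|$ by the logarithmic Gauss–Bonnet formula (see Huh, 2013).

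The entries $\hat U_{ij}$, $i<j$, are coordinates on $\mathbb S$. So two residues are proportional only within a triple $A(I),A(I^c),B(I,I^c)$, and these edges are pairwise disjoint. For general $U$ with $\ell_X(U)=0$, the form $\omega_U$ therefore restricts to a logarithmic form on $E_X$ whose zeros lie in $E_X^\circ$. These zeros are the fiber of $Y_X$. The same argument gives $m_X=|\chi(E_X^\circ)|$.

We compute the Euler characteristics by counting points over $\mathbb F_q$ and setting $q=1$ (Athanasiadis, 1996).

For $M$, put $z_0=1$. The other coordinates avoid $0$ and $-1$, and they use at most one value from each pair $\pm y$ with $y\neq0,\pm1$. The exponential generating function of the point counts is $e^t(2e^t-1)^{(q-3)/2}$. At $q=1$ this is $1/(2-e^{-t})$, so $|\chi(M)|=F_n$.

At $A(I)$, the localization and the restriction are arrangements of the same kind, on $|I|$ and $n+1-|I|$ coordinates.

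At $B(I,K)$, the restriction also forbids the value $1$. Its generating function is $(2e^t-1)^{(q-3)/2}$, which gives $G_c$ for $c$ remaining coordinates. The localization is the graphic arrangement of the complete bipartite graph with parts of sizes $a=|I|$ and $b=|K|$. The chromatic polynomials of these graphs have generating function $(e^s+e^t-1)^q$, and we need their derivatives at $q=1$. Applying $\partial_s\partial_t\partial_q$ at $q=1$ gives $1/\big(1-(e^{-s}-1)(e^{-t}-1)\big)$. Its coefficient of $s^{a-1}t^{b-1}/((a-1)!(b-1)!)$ is $\pm\beta_{a,b}$. $\square$

Over $x\in M\setminus\{0\}$, the fiber of $Y$ is $\{Q:Qx=0\}=\operatorname{Sym}^2(x^\perp)$. On it, $\kappa$ is a nonzero multiple of the determinant of a generic symmetric matrix of size $n-1$. Hence $\kappa$ cuts out a reduced irreducible divisor. Let $D$ be its closure in $Y$, so that $\pi(D)=\mathcal H$. Put
$$\delta=\kappa\prod_{i=1}^n(1-x_i^2).$$

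**Lemma 2.7.** *On $Y$,*
$$\operatorname{div}\delta=D-2Y_0+\sum_IY_{A(I)}-2\sum_{\{I,K\}}\big(\min(|I|,|K|)-1\big)Y_{B(I,K)}.$$

*Proof.* Along $Y_0$ we have $\operatorname{adj}Q=\kappa s^2\xi\xi^T$, and $\operatorname{adj}U$ is generically nonzero. So $\delta$ has order $-2$ there.

For the boundary, put $\hat Q=(\hat U_{il}/(z_i+z_l))_{0\le i,l\le n}$. The equation $\omega_U=0$ reads $\hat Q\mathbf 1=0$. Also $\hat U\mathbf 1=z*(\hat Q\mathbf 1)+\hat Qz$. Thus the fiber of $Y$ consists of the symmetric $\hat Q$ that annihilate $\mathbf 1$ and $z$. For $j\ne k$, these are the matrices
$$\hat Q=\sum_{i,l\notin\{j,k\}}\frac{\hat U_{il}}{z_i+z_l}\,\eta_i\eta_l^T,\qquad \eta_i=\mathbf e_i-\frac{z_i-z_k}{z_j-z_k}\mathbf e_j-\frac{z_j-z_i}{z_j-z_k}\mathbf e_k,\tag{2.3}$$
where the $\mathbf e_i$ are the unit vectors.

Let $\hat Q^{jk}$ be obtained by deleting rows and columns $j,k$. By (2.3) and the Cauchy–Binet formula, $\det\hat Q^{jk}/(z_j-z_k)^2$ does not depend on $\{j,k\}$. This parallels the reduced Pfaffian of Cachazo, He and Yuan (2014). Taking $j=0$ and using (2.2), we get
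$$\delta=2^{n+1}z_0z_1\cdots z_n\,\frac{\det\hat Q^{jk}}{(z_j-z_k)^2}.\tag{2.4}$$

Fix $X$. Choose $j\in I$. Choose $k\notin I$ if $X=A(I)$, and $k\in K$ if $X=B(I,K)$. Normalize $z_k=1$, and let $\epsilon$ be an equation of $E_X$ at a general point. There $z_j-z_k$ is a unit.

Modulo $\epsilon$, we have $\eta_i\equiv\mathbf e_i-\mathbf e_j$ for $i\in I$, and in type $B$ also $\eta_l\equiv\mathbf e_l-\mathbf e_k$ for $l\in K$. So the poles of (2.3) are simple, and they occur only in positions $(i,l)$ where $z_i+z_l$ vanishes on $X$. Hence all entries of $\hat U$ are regular. It follows that the $\binom n2$ entries $\hat U_{il}$ with $i\le l$ outside $\{j,k\}$ are fiber coordinates on $Y$ near a general point of $E_X$.

Distinct monomials in these coordinates cannot cancel in $\det\hat Q^{jk}$. Its pole order is therefore the largest number of polar entries in one term. This number is $|I|-1$ in type $A$ and $2(\min(|I|,|K|)-1)$ in type $B$. The product $z_0\cdots z_n$ has order $|I|$ in type $A$ and order $0$ in type $B$. Now apply (2.4). $\square$

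Let $R\subset\mathbb S$ be the manifold of matrices of rank $n-2$, and let $\Gamma=\{(Q,L)\in R\times\mathbb S:QL=0\}$. Since $R$ has codimension $3$, we have $\dim\Gamma=\dim\mathbb S$. The positive matrices are Zariski dense in $R$. We fix a general positive $U_0\in R$ and put $V=\ker U_0$. Normal vectors are taken with respect to the pairing $\sum_{i,j}N_{ij}U_{ij}$.

**Lemma 2.8.** *The map $\Psi:\Gamma\to\mathbb S$ is a local isomorphism at $(U_0,0)$. Near that point, the pairs with $\det(L|_{V})=0$, equivalently $\operatorname{rank}L\le1$, map onto a hypersurface germ $\mathcal H_0\subset\mathcal H$. For $0\ne v\in V$, the normal of $\mathcal H_0$ at*
$$U(t)=\Psi(U_0,t^2vv^T)$$
*tends to a point $N(v)\in\mathbb P(\operatorname{Sym}^2V)$ as $t\to0$. These points form a smooth conic $\mathcal C$.*

*Proof.* The differential is $(\dot Q,\dot L)\mapsto\dot Q-U_0*\dot L$. Here $\dot L\in\operatorname{Sym}^2V$, which is the annihilator of $T_{U_0}R$. If the image is zero, pairing it with the complex conjugate of $\dot L$ gives $\sum(U_0)_{ij}|\dot L_{ij}|^2=0$. Hence $\dot L=0$ and $\dot Q=0$.

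Write $L$ in a local frame of $\ker Q$. This gives a submersion $\Lambda$ from a neighborhood of $U_0$ to the symmetric $2\times2$ matrices, with zero fiber $R$, and $\mathcal H_0=\{\det\Lambda=0\}$. The normal at $U(t)$ is $d\Lambda^*(\operatorname{adj}\Lambda(U(t)))$. Finally, $d\Lambda^*_{U_0}$ is an isomorphism onto $\operatorname{Sym}^2V$, so it carries the conic of rank-one matrices to a smooth conic. $\square$

**Proof of Theorem 2.1.** The divisor $D$ is irreducible and defined over $\mathbb Q$. By Lemma 2.8, its image $\mathcal H$ is a hypersurface containing a positive matrix. This gives $H_n$ and shows that it is not a block sum.

By (2.1), the entries of $P$ and $\lambda_2$ are rational functions on $Y$. We claim that $\mathcal V(\boldsymbol f)_\infty$ is the image of the union of their polar divisors. Approaching a general point of a polar divisor produces unbounded solutions. Conversely, take an unbounded sequence of solutions with convergent data. We may perturb it to have the form (2.1). Since $\pi$ is proper, a subsequence of its lift converges in $Y$ to a point where one of the functions is not regular. As $Y$ is smooth, that point is on a polar divisor.

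By Lemma 2.7, a polar divisor is $D$, or some $Y_X$, or lies over $\lambda_1=0$. We go through the cases, using that $Y_X$ dominates its hyperplane.

- The function $\lambda_2$ has a pole along $D$.
- For $X=A([n])$, both $\lambda_1$ and all $1-x_ix_j$ vanish, so $P$ has a pole. This gives $U_{[n],[n]}$.
- For $X=B(I,K)$ with $0\notin I\cup K$ and $|I|,|K|\ge2$, the entries $P_{ik}$ with $i\in I$, $k\in K$ have poles. This gives the disjoint pairs.
- For $X=B(I,K)$ with $0\in K$, the function $x_i$ has a pole for $i\in I$. Since $\lambda_1xx^T=-2\lambda_2\operatorname{adj}P$, either $P$ or $\lambda_2$ has a pole. This gives the row sums and the nested pairs.
- The edges $A(\{0\})$ and $A(I)$ with $2\le|I|\le n-1$ give hyperplanes already listed.

The remaining edges are $B(\{i\},\{j\})$, $A(\{i\})$ and $A(\{i\}^c)$, with $i,j\in[n]$. In the last two cases put $j=i$. By (2.2), $1-x_ix_j$ has a simple zero on $Y_X$, and the other entries of $J-xx^T$, apart from its transpose, are units. Since $U_{ij}$ vanishes on $Y_X$, the matrix $P$ is regular. By Lemma 2.7, $\delta$ and $\prod(1-x_l^2)$ have the same order. So $\kappa$ is a unit and $\lambda_2$ is regular. These edges contribute nothing. $\square$

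### 2.3. Proof of Theorem 2.2

Pushing Lemma 2.7 forward to $\mathbb S$ will give a multiple of $\deg H_n$. The main task is to find that multiple, which is the degree of $D\to\mathcal H$. We do so by comparing normal vectors near $U_0$.

For $N\in\mathbb S$ and $x\ne0$, let $N_x$ be the restriction to $x^\perp$ of the quadratic form $N*(J-xx^T)$.

**Lemma 2.9.** *Let $U\in\mathcal H$ be general, with normal $N$, and let $x\ne0$ be a zero of $\omega_U$. If $\kappa(x,U)=0$, then $\operatorname{rank}N_x\le1$. If $x$ is a multiple zero, then $N_x=0$.*

*Proof.* The point $(x,U)$ is a general point of a divisor $Z\subset Y$ dominating $\mathcal H$, so $d\pi(TZ)=T_U\mathcal H$. On the fiber $\operatorname{Sym}^2(x^\perp)$, the covector $N$ pulls back to $N_x$.

If $Z=D$, then $N_x$ is normal to the determinantal hypersurface in this fiber at a smooth point. So it has rank at most one. If $x$ is multiple, then $d\pi$ is singular and its image equals $T_U\mathcal H$. So $N$ vanishes on the whole fiber. $\square$

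**Lemma 2.10.** *Let $n\ge4$, and let $N\in\mathcal C$ be general. Every zero $x\ne0$ of $\omega_{U_0}$ satisfies the following.*

1. $N_x\ne0$.
2. *If $\operatorname{rank}N_x\le1$ and $\kappa(x,U_0)=0$, then $n=4$ and $Q(x,U_0)$ has rank one.*

*Proof.* There are finitely many zeros, and the rank conditions are closed in $N$. So we may fix $x$ and suppose that the condition in question holds on all of $\mathcal C$. Define $\phi,\psi:V\to\mathbb C^n/\langle x\rangle$ by $\phi(v)=v$ and $\psi(v)=x*v$. Then
$$N_x=\phi N\phi^T-\psi N\psi^T.$$

(1) The conic spans $\operatorname{Sym}^2V$. If $N_x=0$ on it, then $\phi(v)^2=\psi(v)^2$ for all $v$, so $\psi=\pm\phi$. Thus $(x\mp\mathbf 1)*V\subseteq\langle x\rangle$. This is impossible, because $x_i^2\ne1$ and $\dim V=2$.

(2) We first show that $\dim(\phi V+\psi V)\le2$. If some $N\in\mathcal C$ has rank two, then $N_x$ is the pullback of the nondegenerate form $N\oplus(-N)$ on $\mathbb C^4$. That form has rank at least two on every subspace of dimension at least three, and the claim follows. Otherwise $\mathcal C=\{vv^T\}$, and $\phi(v),\psi(v)$ are dependent for all $v$. Since $\phi\ne0$, this gives $\psi V\subseteq\phi V$.

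Hence $W=\langle x\rangle+V+x*V$ has dimension at most three. The plane $V$ is general, so it has a basis $v,w$ for which all minors of $(\mathbf 1,v,w)$ are nonzero.

If $x$ had one nonzero entry, then $U_0$ would have a zero column. If it had two, then $\dim W\ge4$. So it has at least three, and $W=x*\langle\mathbf 1,v,w\rangle$. Therefore
$$v=x*a,\qquad w=x*b,\qquad\text{with }a,b\in\langle\mathbf 1,v,w\rangle.$$
In particular, all $x_i$ are nonzero. Also, $x$ is not constant, since otherwise $U_0\mathbf 1=Q\mathbf 1=0$.

If $n\ge5$, the vectors $v,w,v*v,v*w,w*w$ are independent. The identity $w*a=v*b$ then forces $a\in\langle v\rangle$. So $x$ is constant, a contradiction.

Let $n=4$. Let $\mu$ span $\langle\mathbf 1,v,w\rangle^\perp$, and put $\sigma_i=\mu_i/x_i$. Then $\sigma\perp V$, so $V^\perp=\langle\sigma,\sigma*x\rangle$. The Plücker coordinates of $V^\perp$ are nonzero, so the $\sigma_i$ are nonzero and the $x_i$ are distinct.

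We can write $(U_0)_{ij}=\sigma_i\sigma_jg(x_i,x_j)$, with $g(s,t)$ symmetric and affine in each variable. Every pencil of symmetric $2\times2$ matrices has a singular member, so $g=c(1-st)+h(s)h(t)$ with $h$ affine. Up to scaling rows and columns,
$$Q(x,U_0)=cJ+\Big(\frac{h(x_i)h(x_j)}{1-x_ix_j}\Big).$$
By Cauchy's determinant formula, all principal minors of $(1/(1-x_ix_j))$ are nonzero. Suppose that $h\ne0$. If no $h(x_i)$ vanishes, the second summand has rank four, so $\operatorname{rank}Q\ge3$. Otherwise exactly one $h(x_i)$ vanishes, and subtracting row $i$ from the others leaves three independent rows. Both cases contradict $\kappa=0$. So $h=0$, and $Q$ has rank one. $\square$

For $n\ge4$, we fix a general $v\in V$ and a *test sequence* $U_k\in\mathcal H_0$. Its members are general points of $\mathcal H$, chosen so close to $U(1/k)$ that $U_k\to U_0$ and their normals tend to $N(v)$. Any sequence of zeros of $\omega_{U_k}$ has a subsequence converging to a zero of $\omega_{U_0}$ in $M$.

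**Lemma 2.11.** *For $n\ge4$, the map $D\to\mathcal H$ has degree $2e_n$.*

*Proof.* Points of $D$ come in pairs $\pm x$, so we count the pairs $(Q,L)$ over $U_k$. By Lemma 2.8 there is one pair $(Q_k,L_k)\to(U_0,0)$, and it is the only one near $(U_0,0)$. Any other sequence of pairs therefore has a subsequence converging to some $(Q',xx^T)$ with $x\ne0$. By Lemmas 2.9 and 2.10, this requires $n=4$ and $\operatorname{rank}Q'=1$. This settles $n\ge5$.

For $n=4$ we use the duality of Draisma and Rodriguez (2014), in the following form. Given $(Q,xx^T)$ with $\operatorname{rank}Q\le2$ and $Qx=0$, put $r=Q\mathbf 1$ and $T=rr^T/\mathbf 1^Tr$. For data near $U_0$, the matrix $T$ has no zero entries. Define the dual pair by
$$Q^\vee=T*(J-L),\qquad Q=T*(J-L^\vee).$$
The matrix $T-Q$ has rank at most one and annihilates $\mathbf 1$ and $x$. Hence $L^\vee$ has rank at most one and annihilates $r$ and $r*x$, whose span contains the columns of $Q^\vee$. So the dual pair is of the same kind and lies over the same data. Since $Q^\vee\mathbf 1=r$, the construction is an involution.

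The dual of $(Q_k,L_k)$ tends to a pair whose first entry has rank one, so it is a second pair over $U_k$. Conversely, suppose that a sequence of pairs has a limit with $\operatorname{rank}Q'=1$. Then $Q'=T$, so the duals tend to $(U_0,0)$ and eventually equal $(Q_k,L_k)$. There are thus exactly two pairs. $\square$

**Proof of Theorem 2.2.** Let $2e$ be the degree of $D\to\mathcal H$. By the proof of Theorem 2.1, $e$ is the number of solutions escaping at a general point of $\mathcal H$.

For a proper generically finite map, the divisor of the norm of a function is the pushforward of its divisor (Fulton, 1998, Proposition 1.4). By Lemmas 2.6 and 2.7, there is a constant $c\ne0$ with
$$\prod_{\substack{\omega_U(x)=0\\x\ne0}}\delta(x,U)=c\,\frac{H_n^{2e}}{(\det U)^2}\cdot\frac{\prod_I\hat U_{I,I}^{\,m_{A(I)}}}{\prod_{\{I,K\}}\hat U_{I,K}^{\,2(\min(|I|,|K|)-1)m_{B(I,K)}}}.\tag{2.5}$$
The function $\delta$ is homogeneous of degree $n-1$ in $U$. Comparing degrees gives
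$$(n-1)(F_n-1)=2e\deg H_n-2n+\mathsf A_n-\mathsf B_n.\tag{2.6}$$
For $n\ge4$, Lemma 2.11 gives $e=e_n$. For $n=3$, the matrix $Q*(J-xx^T)$ has rank at most two whenever $Q$ has rank at most one. So $H_3=\det U$, and (2.6) gives $e=1$.

Finally, let $n\ge4$, and consider
$$Q_1=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus \mathrm{Id}_{n-4},\qquad v_1=(1,-1,1,-1,0,\dots,0).\tag{2.7}$$
The matrix $\Psi(Q_1,t^2v_1v_1^T)$ lies in $\mathcal H$ and has determinant $16t^4$. So $H_n$ is not a multiple of $\det U$. $\square$

### 2.4. Proof of Theorem 2.3

The key point is that no two solutions collide at a general point of $\mathcal H$, once they are viewed as pairs $(Q,L)$.

**Lemma 2.12.** *For general $U\in\mathcal H$, every zero $x\ne0$ of $\omega_U$ is simple.*

*Proof.* Let $n\ge4$. For $y\in V$, put
$$q(y)=\tfrac14\sum_{i,j}(U_0)_{ij}y_i^2y_j^2,\qquad g(y)=q(y)-\tfrac12\sum_{i,j}(U_0)_{ij}v_iv_jy_iy_j.$$
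For general $(U_0,v)$, the binary quartic $q$ is squarefree and $g$ has nine nondegenerate critical points. Indeed, these are open conditions on the irreducible variety of pairs $(U_0,v)$. They hold for (2.7), where $g=s^4+t^4-2s^2-2t^2$ at $y=(s,-s,t,-t,0,\dots,0)$.

Near $x=0$, the form $\omega_{U_0}$ is the differential of
$$-\tfrac12x^TU_0x-\tfrac14\sum_{i,j}(U_0)_{ij}x_i^2x_j^2+O(|x|^6).$$
The splitting lemma reduces this to a function on $V$ with leading form $-q$. So the zero $x=0$ has multiplicity nine.

Next put $x=ty+t^3y'$, with $y\in V$ and $y'$ in a fixed complement of $V$. Then
$$t^{-3}Q(x,U(t))x=U_0y'+\big(U_0*(yy^T-vv^T)\big)y+O(t^2).$$
At $t=0$, this vanishes exactly when $dg(y)=0$ and $y'$ takes one determined value. By the implicit function theorem, $\omega_{U(t)}$ has nine distinct zeros tending to $0$. They exhaust the multiplicity, so they are simple. We choose the test sequence close enough to $U(1/k)$ for this to persist.

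If the lemma failed, each $\omega_{U_k}$ would have a multiple zero $x_k\ne0$. These zeros stay away from $0$, so a subsequence tends to a zero $x\ne0$ of $\omega_{U_0}$. Lemma 2.9 gives $N(v)_x=0$, contrary to Lemma 2.10.

Now let $n=3$. The normal at $U$ is $vv^T$, where $v$ spans $\ker U$ and has distinct nonzero entries. Let $x\ne0$ be a multiple zero. By Lemma 2.9, after changing the sign of $x$ if necessary, $x*v-v=cx$ for some $c$. Thus $x_i=v_i/(v_i-c)$, and $x\in M$ gives $c(c-v_i-v_j)\ne0$. The equations $Qx=0$ and $Uv=0$ imply
$$\sum_{j\ne i}U_{ij}\,\frac{v_j(v_j-v_i)}{c-v_i-v_j}=0\qquad(i=1,2,3).$$
Together with $Uv=0$, these determine $U$ from $v$, $c$ and $U_{12}$. For fixed $v$ we get at most a two-dimensional family in the three-dimensional space $\{U:Uv=0\}$. So $U$ is not general. $\square$

**Proof of Theorem 2.3.** In Lemma 2.8, real pairs $(Q,xx^T)$ near $(U_0,0)$ give a real hypersurface of positive matrices in $\mathcal H$. This proves density.

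Let $U^*\in\mathcal H$ be real and general. No residue vanishes at $U^*$, and in particular no entry does. We claim that the pairs $\pm x$ of nonzero zeros give $(F_n-1)/2$ holomorphic functions $L_i(U)=xx^T$ near $U^*$, with distinct values at $U^*$.

For $n\ge4$ we have $\det U^*\ne0$, so all zeros are simple by Lemma 2.12, and the claim follows. For $n=3$ we must also examine $x=0$. If $v$ spans $\ker U^*$, then $\sum U^*_{ij}v_i^2v_j^2\ne0$. This is an open condition, and it holds for positive matrices. By the splitting lemma, $x=0$ has multiplicity three. So exactly one pair $\pm x$ tends to $0$. Its matrix $xx^T$ is bounded and holomorphic off $\mathcal H$, and it extends holomorphically with value $0$ at $U^*$.

For $U\notin\mathcal H$ near $U^*$, the $L_i(U)$ correspond bijectively to the solutions of (1.1), by (2.1). For real $U$, a solution is real exactly when $L_i(U)$ is real. Complex conjugation permutes the $L_i$, and their values at $U^*$ are distinct. Hence $L_i(U)$ is real exactly when $L_i(U^*)$ is real. The entries of $P$ are continuous and nonzero near $U^*$, so their signs are constant. This proves (1).

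If $n\ne4$, only one $L_i(U^*)$ has $\kappa=0$, so it is real. By Lemma 2.12, $\pi$ is a local isomorphism at this point. Thus $\kappa$ has a simple zero along $\mathcal H$, and $\lambda_2$ has a simple pole. The product of the nonzero eigenvalues of $Q$ is $\operatorname{tr}\operatorname{adj}Q=\kappa\operatorname{tr}L$. Here $\operatorname{tr}L\ne0$, because $L$ is real of rank one. So the product changes sign, while the $n-2$ eigenvalues that are nonzero at $U^*$ keep their signs. This proves (2).

Outside the discriminant locus and $\mathcal H$, both counts are locally constant on positive data, because the linear factors have no positive zeros and $U_{ij}\ne0$ forces $P_{ij}\neq0$. The real points of $\mathcal H\setminus\mathcal H^\circ$ have codimension at least two, so they disconnect no open connected set. The last assertion now follows from (1). $\square$

### 2.5. Proof of Corollary 2.4

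Put $\rho=\log2$. Then $F_k/k!\sim\frac12\rho^{-k-1}$, and hence $\mathsf A_n=O(F_n\log n)$.

Let $\gamma_{a,b}=\beta_{a,b}/((a-1)!(b-1)!)$. The sum $\sum_{a+b=s}\gamma_{a,b}\tau^{a-b}$ is the coefficient of $t^{s-2}$ in
$$\frac1{1-(e^{\tau t}-1)(e^{t/\tau}-1)}.$$
At $\tau=1$ it is asymptotic to $\frac14\rho^{1-s}$. The radius of convergence is smooth in $\tau>0$ and invariant under $\tau\mapsto1/\tau$, so it equals $\rho+O((\tau-1)^2)$. By Markov's inequality, for each $\varepsilon>0$ the terms with $|a-b|>\varepsilon s$ form an exponentially small fraction of the sum at $\tau=1$. Therefore
$$\sum_{a+b=s}\frac{(\min(a,b)-1)\beta_{a,b}}{a!\,b!}\sim\frac{\rho^{1-s}}{2s}.$$
Since $G_c/c!\sim\rho^{-c-1}$, summing over $s$ gives $\mathsf B_n\sim\frac12(n+1)!\,\rho^{-n-1}\log n\sim nF_n\log n$. The result follows from Theorem 2.2 and Lemma 2.6. $\square$

## 3. Running Example

**Example 3.1 ($n=3$).** The only pairs in Theorem 2.1 are $I=K$ with $|I|=2$. We have $F_3=13$, $\mathsf A_3=30$ and $\mathsf B_3=6$, so $\deg H_3=(24+6-30+6)/2=3$. This recovers all eight factors of Example 1.1 without elimination. By Theorem 2.3, a critical point passes through the rank-one matrices as the data cross $\det U=0$. It stays real, and the root counts do not change.

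**Example 3.2 ($n=4$).** The $30$ linear factors are:

- the total sum and the $4$ row sums;
- the $10$ sums $U_{I,I}$ with $|I|\in\{2,3\}$;
- the $12$ sums $U_{I,K}$ with $I\subset K$, $|I|=2$ and $|K|=3$, such as $2u_{11}+2u_{12}+2u_{22}+u_{13}+u_{23}$;
- the $3$ sums over disjoint pairs, such as $u_{13}+u_{14}+u_{23}+u_{24}$.

We have $F_4=75$, $\mathsf A_4=190$ and $\mathsf B_4=80$, so $\deg H_4=(222+8-190+80)/4=30$. At a general point of $\mathcal H$, two of the $37$ solutions escape together. This happens only for $n=4$, where ML-duality preserves the rank of a matrix of corank two.

## 4. Discussion

For singular symmetric matrices, the whole nonproperness polynomial can be omitted when the generic root counts of positive data are classified. The hypersurface $\mathcal H$ records a change in the signature of a critical point. We have determined $H_n$ by a parametrization and by the product formula (2.5), but we have not expanded it in monomials.

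One step of the method applies to every hypersurface model $g=0$ of positive ML-degree. Consider the normalization of the data space in the function field of $\mathcal V(\boldsymbol f)$, where $\sum u_i\,d\log p_i=0$. Taking residues shows that a divisor on which some $p_i$ has a zero or a pole maps to a hyperplane. On any other divisor, a zero of $\lambda_2$ forces $u=\lambda_1p$. There is at most one such divisor, the zero is simple, and the divisor maps birationally onto $g(u)=0$. Hence, up to linear forms, the product of $\lambda_2$ over all solutions is $g(u)$ divided by positive powers of the nonlinear factors of the nonproperness polynomial. In Example 1.1 this numerator and denominator cancel. A natural next case is the determinant of a general square matrix, whose $3\times3$ instance is also a benchmark of Tang et al. (2026).
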